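# Optimal Sequential Design of Computer Experiments for Quantile Estimation under a Matérn Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a quantile of $Y=f(X)$ can be estimated from $n$ sequentially chosen evaluations of $f$. Here $f$ is a sample of a Matérn Gaussian process of smoothness $\nu$, and $X$ has a known, bounded and almost everywhere positive density on $[0,1]^d$. If $d\ge2$ or $\nu<1$, the optimal error in probability is of exact order
$$n^{-\frac12-\frac{\nu}{d-\min(\nu,1)}},$$
with an extra factor $(\ln n)^{1/(2d-2)}$ when $\nu=1$. An explicit strategy attains this rate, and no sequential strategy, randomized or not, does better. The result holds at every fixed order $\alpha\in(0,1)$, with no assumption on the law of $Y$ or on the level sets of $f$. It also holds for the quantile on a large enough i.i.d. grid, for which the error bound of Jala et al. (2014) cannot be of smaller order than $n^{-\nu/d}$.

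**Keywords:** Gaussian process, quantile estimation, sequential design, optimal rate, occupation density

## 1 Introduction

Risk assessment often comes down to a quantile of the output of a numerical simulator. In the dosimetry study of Jala et al. (2014), the output measures the power absorbed by a fetus exposed to an electromagnetic wave, and one run takes hours. The output is written $Y=f(X)$, where the law of $X$ is known and $f$ is not. The cost of a method is its number $n$ of evaluations of $f$.

Jala et al. (2014) give $f$ a Gaussian process prior. They estimate the $\alpha$-quantile $\tilde q_{\alpha,m}$ of $f$ on a grid of $m$ points by the corresponding quantile $\hat q_{\alpha,n}$ of the posterior mean. Their main result (Proposition 2 of that paper) states that, with probability at least $1-\delta$, for all $n$,
$$|\hat q_{\alpha,n}-\tilde q_{\alpha,m}|\le\sqrt{\beta_n}\,\sup_{x\in U_{\alpha,n}}\sigma_n(x).\tag{1}$$
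Here $\sigma_n$ is the posterior standard deviation, $\beta_n\ge2\ln(m/\delta)$, and $U_{\alpha,n}$ is a set containing at least a fraction $1-\alpha$ of the grid. Their GPQE strategy reduces the right-hand side greedily. No rate of convergence is given.

Other Gaussian process strategies for quantiles were proposed by Oakley (2004) and by Labopin-Richard and Picheny (2018). On the related problem of excursion sets, Vazquez and Piera Martínez (2006) bound the error of the volume for space-filling designs, Bect et al. (2019) prove the consistency of stepwise uncertainty reduction, and Shekhar and Javidi (2019) analyze a multiscale strategy.

Rates for quantiles are known over classes of deterministic functions, under regularity assumptions near the quantile. For functions of smoothness $\nu$, a global surrogate gives the rate $n^{-\nu/d}$ (Enss et al., 2016). Adding importance sampling gains up to a factor $n^{-1/2}$ (Kohler and Tent, 2020); see also Cannamela et al. (2008). Building on Bernard et al. (2021), Gu and Rey (2024) refine a partition near the quantile. For Lipschitz functions and $d\ge2$ they obtain the rate $n^{-1/(d-1)}$, which is optimal for deterministic methods in the worst case. Selective refinement is also used by Haji-Ali et al. (2022) and Croci et al. (2025). To our knowledge, none of this work identifies the best accuracy attainable under a Gaussian process prior.

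Here we find this accuracy, up to constants, for Matérn priors with $d\ge2$ or $\nu<1$. Our strategy, called RSQE (Refine and Sample for Quantile Estimation), combines local refinement with importance sampling. The matching lower bound holds under the prior itself, so it is not caused by a few unfavorable functions. It uses disjoint bumps in the manner of Bakhvalov (1959).

The main difficulty is that the quantile is a random level, determined by the whole path. Estimates valid at almost every level need not hold there, and for $\nu<1$ the level sets are fractal. We prove that, seen from a small cube, the quantile behaves like a typical level (Lemma 5). The proof varies the path along two fixed directions, in the spirit of the stratification method of Davydov et al. (1998).

Section 2 describes the strategy and states the results. Section 3 compares them with (1) and with earlier rates, and Section 4 concludes. The proofs are in the supplementary material, after the references.

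## 2 Description of the method

Let $\mathcal A=[0,1]^d$, let $\pi$ be the law of $X$, and fix $\alpha\in(0,1)$. We assume the following throughout.

**(A1)** $f$ is a continuous, zero-mean, stationary Gaussian process on $\mathbb R^d$. Its spectral density lies between two positive multiples of $(1+|\lambda|)^{-d-2\nu}$, where $\nu>0$.

**(A2)** $\pi$ has a bounded and almost everywhere positive density on $\mathcal A$.

**(A3)** $\kappa:=d-\min(\nu,1)>0$, that is, $d\ge2$ or $\nu<1$.

Assumption (A1) covers the Matérn covariances with arbitrary variance and length scales.

Let $\pi_m$ be the empirical measure of a grid of $m$ independent draws from $\pi$, independent of $f$. We allow $m=\infty$, with $\pi_\infty=\pi$ and $1/m=0$. Define
$$q_a=\inf\{u:\pi(f\le u)>a\},\qquad \tilde q_{\alpha,m}=\inf\{u:\pi_m(f\le u)>\alpha\},$$
so that $\tilde q_{\alpha,\infty}=q_\alpha$ is the true quantile. The grid size $m=m_n\ge n$ may depend on $n$. For finite $m$ put $k_m=\lfloor\alpha m\rfloor+1$ and $\alpha_m=(k_m-\frac12)/m$, and put $\alpha_\infty=\alpha$.

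A *strategy* evaluates $f$ at no more than $n$ points of $\mathcal A$ and returns an estimate. Each point, and the estimate, may depend on the grid, on the previous values and on an independent random seed. The rate of interest is
$$r_n=\frac{h_n^\nu}{\sqrt n},\qquad h_n=\begin{cases}n^{-1/\kappa},&\nu\ne1,\\ (\sqrt{\ln n}/n)^{1/(d-1)},&\nu=1.\end{cases}\tag{2}$$

### 2.1 The RSQE strategy

Let $\mathcal D_j$ be the family of closed dyadic subcubes of $\mathcal A$ of side $2^{-j}$. Let $C_j(x)\in\mathcal D_j$ be the cube containing $x$, with ties broken by the usual half-open convention. Put $p=\lceil\nu\rceil$. For a cube $C$, let $I_Cf$ be the polynomial of degree at most $p$ in each variable that interpolates $f$ on the regular $(p+1)^d$-point lattice of $C$.

Given a current estimate $v$ and an integer $J\ge0$, the *tree of depth $J$* is built from the root $\mathcal A$. A cube $C\in\mathcal D_j$ of the tree, with $j<J$, is split into its $2^d$ children when
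$$\inf_C|I_Cf-v|\le\tau_j:=(J-j+1)2^{-j\nu}.\tag{3}$$
These trees increase with $J$. The surrogate $\hat f$ equals $I_Cf$ on each leaf $C$.

We correct the surrogate by sampling. Put
$$\epsilon=2^{-J\nu},\qquad w=(1+|\hat f-v|/\epsilon)^{-2},\qquad W=\int w\,d\pi_m.$$
Given $n'$ independent draws $X_i$ from $w\,d\pi_m/W$, define the nondecreasing function
$$\hat F(u)=\pi_m(\hat f\le v)+\frac W{n'}\sum_{i=1}^{n'}\frac{\mathbf 1\{f(X_i)\le u\}-\mathbf 1\{\hat f(X_i)\le v\}}{w(X_i)}.\tag{4}$$
The integrals in these formulas require no evaluation of $f$.

It remains to choose the depths. For $0<h\le1$, let $\omega(h)=h^{\min(\nu,1)}$ if $\nu\ne1$, and $\omega(h)=h\sqrt{\ln(e/h)}$ if $\nu=1$. Put $N_j=2^{jd}\omega(2^{-j})$, so that
$$N_0=1,\qquad 2^\kappa\le N_{j+1}/N_j\le2^d.$$
Let $J^*=\max\{j:N_j\le n\}$, for which $2^{-J^*}\asymp h_n$. Finally, set
$$L=\lceil2\nu/\kappa\rceil,\qquad n'=\Big\lfloor\frac n{2L+2}\Big\rfloor,\qquad J_l=\min\Big(J^*,\Big\lfloor\frac{l\log_2n}{2\nu}\Big\rfloor\Big).$$
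Note that $J_0=0$ and $J_L=J^*$. We take $n$ large enough that $n'\ge(p+1)^d$.

**Algorithm 1** RSQE

**Input:** $n$, $\nu$, $\alpha$, $\pi_m$. Set $v_0=0$.

**For** $l=0,\dots,L$:

- With $v=v_l$, build the trees of depth $0,1,\dots,J_l$ in turn, reusing evaluations. Stop before this step would exceed $n'$ evaluations.
- Keep the last complete tree, with its depth $J$ and its surrogate $\hat f$.
- Draw $X_1,\dots,X_{n'}$, evaluate $f$ at these points, and form (4).
- Set $v_{l+1}=\inf\{u:\hat F(u)>\alpha_m\}$, or $v_{l+1}=v_l$ if this infimum is infinite.

**Output:** $\hat q_n=v_{L+1}$.

The algorithm uses at most $n$ evaluations, and it depends on the prior only through $\nu$. Its error is controlled by the following result.

**Theorem 1.** *Under (A1)–(A3), for $m=\infty$ and for any sequence $m=m_n\ge n$,*
$$|\hat q_n-\tilde q_{\alpha,m}|=O_{\mathbb P}(r_n).$$

### 2.2 Optimality

No strategy improves on this rate, even if it knows the covariance and needs to succeed only with a small fixed probability.

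**Theorem 2.** *Assume (A1)–(A3), and either $m=\infty$ or $m\,h_n^\nu/n\to\infty$. Then*
$$\lim_{\gamma\to0}\ \limsup_{n\to\infty}\ \sup_{\check q_n}\ \mathbb P\big(|\check q_n-\tilde q_{\alpha,m}|\le\gamma r_n\big)=0,$$
*where the supremum runs over all strategies with at most $n$ evaluations.*

Some condition on $m$ is needed, since the grid quantile can be computed exactly when $m=n$.

### 2.3 Confidence bounds

Like (1), our result comes with an interval that can be computed from the data. Let $q_n^-$ and $q_n^+$ be the quantiles of orders $\delta/2$ and $1-\delta/2$ of the posterior law of $\tilde q_{\alpha,m}$ after running Algorithm 1.

**Proposition 1.** *Let $\delta\in(0,1)$. Under the assumptions of Theorem 1, $\tilde q_{\alpha,m}\in[q_n^-,q_n^+]$ with probability at least $1-\delta$ for each budget $n$, and $q_n^+-q_n^-=O_{\mathbb P}(r_n)$. Under those of Theorem 2, no strategy yields intervals with this coverage and length $o_{\mathbb P}(r_n)$.*

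## 3 Comparison with earlier bounds

The bound (1) cannot approach the rate $r_n$, however the design is chosen.

**Proposition 2.** *Assume (A1)–(A2), with $m$ finite and $m/n\to\infty$. For each $\eta>0$ there is $c>0$ such that, for large $n$, the following holds with probability at least $1-\eta$. For every design of $n$ points and every set $U$ containing at least a fraction $1-\alpha$ of the grid,*
$$\sup_U\sigma_n\ge c\,n^{-\nu/d}.$$

This statement concerns the bound (1), and not the actual error of GPQE. The table includes the Matérn settings used by Jala et al. (2014).

| $(d,\nu)$ | Limit of (1), $n^{-\nu/d}$ | Global surrogate with sampling, $n^{-1/2-\nu/d}$ | Optimal rate $r_n$ |
|---|---|---|---|
| $(1,1/2)$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-3/2}$ |
| $(2,3/2)$ | $n^{-3/4}$ | $n^{-5/4}$ | $n^{-2}$ |
| $(2,5/2)$ | $n^{-5/4}$ | $n^{-7/4}$ | $n^{-3}$ |
| $(4,3/2)$ | $n^{-3/8}$ | $n^{-7/8}$ | $n^{-1}$ |
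| $(4,5/2)$ | $n^{-5/8}$ | $n^{-9/8}$ | $n^{-4/3}$ |

For $\nu>1$ the paths are Lipschitz, and $r_n$ is also smaller than the rate $n^{-1/(d-1)}$ of Gu and Rey (2024). That rate and the middle column refer to classes of functions, whereas $r_n$ refers to the prior.

The rate has a simple interpretation. About $N_j$ cubes of $\mathcal D_j$ meet the level set at the quantile, so $n$ evaluations can cover that set at mesh $h_n$. Each of these cubes leaves an uncertainty of order $h_n^\nu/n$ on the distribution function. These $n$ uncertainties add like independent errors, which gives $h_n^\nu/\sqrt n$.

## 4 Conclusion

Under (A1)–(A3), the optimal error of sequential quantile estimation is of order $r_n$ in probability, with no logarithmic gap between the upper and lower bounds. The result is asymptotic, and its constants are not explicit. Unlike (1), it is stated for a given budget rather than simultaneously for all budgets, and finite grids must be i.i.d. It does not cover the squared exponential covariance, or the case $d=1$, $\nu\ge1$.

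## Supplementary material: Proofs

The symbol $\lesssim$ hides constants depending only on the model and on $\alpha$, and further dependence is shown by a subscript. We write $|E|$ for Lebesgue measure, $\|\cdot\|_{\rm sg}$ for the sub-Gaussian Orlicz norm, and
$$F(u)=\pi(f\le u),\qquad F_S(u)=\pi(S\cap\{f\le u\}),\qquad e_C=\sup_C|f-I_Cf|.$$
A *rational cube* is a closed subcube of $\mathcal A$ with rational vertices.

We use two classical results.

**(G)** Let $G$ be a zero-mean stationary Gaussian process with spectrum in $\{|\lambda|\le2^i\}$. If the cube $C$ has side at most $3\cdot2^{-i}$, then $\|\sup_C|G|\|_{\rm sg}\lesssim\operatorname{sd}G(0)$. This follows from Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007), since $\operatorname{sd}(G(x)-G(y))\le2^i|x-y|\operatorname{sd}G(0)$.

**(KR)** (Kolmogorov–Rogozin inequality; Rogozin, 1961.) Consider a finite sum of independent variables. Suppose that at least $n$ of them give probability at most $1-\rho$ to every closed interval of length $b$. Then the sum gives probability at most $c_0(t+b)/(b\sqrt{n\rho})$ to every interval of length $t$, where $c_0$ is an absolute constant.

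Write $f=\sum_{i\ge0}f_i$ with independent stationary components. The spectrum of $f_0$ lies in $\{|\lambda|\le1\}$, and that of $f_i$, $i\ge1$, in $\{2^{i-1}<|\lambda|\le2^i\}$. Put $S_j=\sum_{i\le j}f_i$ and $T_j=f-S_j$. By (G) and a union bound, $S_j\to f$ uniformly on $\mathcal A$, and $f$ is Lipschitz on $\mathcal A$ if $\nu>1$, almost surely.

### Gaussian estimates

**Lemma 1.** *For $C\in\mathcal D_j$, $h=2^{-j}$ and $t>0$,*
$$\|\operatorname{osc}_Cf\|_{\rm sg}\lesssim\omega(h),\qquad\|e_C\|_{\rm sg}\lesssim h^\nu,\tag{5}$$
$$\mathbb E\,\pi^{\otimes2}\{(x,y)\in C^2:|f(x)-f(y)|\le t\}\lesssim t\,h^d/N_j.\tag{6}$$
*Almost surely, $F$ has a density $\varphi$, and $\mathbb E\|\varphi\|_2^2<\infty$.*

*Proof.* For $i>j$, cover $C$ by $2^{d(i-j)}$ cubes and apply (G). This gives $\|\sup_C|f_i|\|_{\rm sg}\lesssim\sqrt{i-j+1}\,2^{-i\nu}$, and hence $\|\sup_C|T_j|\|_{\rm sg}\lesssim h^\nu$.

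By (A1), the derivatives of $S_j$ of order $1$ have standard deviation $\lesssim\omega(h)/h$, and those of order $p+1$ have standard deviation $\lesssim h^{\nu-p-1}$. Apply (G) to them. The operator $I_C$ reproduces polynomials of degree $p$ and is bounded in the uniform norm, uniformly in $C$. Taylor's formula then gives (5).

Restricting the spectral integral to $|\lambda|\le1/|x-y|$ gives $\operatorname{sd}(f(x)-f(y))\gtrsim\omega(|x-y|_\infty)$. Moreover $\omega(z)\ge(z/h)^{\min(\nu,1)}\omega(h)$ for $z\le h$. By (A3), the left side of (6) is therefore $\lesssim th^{2d}/\omega(h)=th^d/N_j$.

The last claim is the usual criterion for occupation densities (Geman and Horowitz, 1980). By (6) with $j=0$, the functions $u\mapsto\pi(|f-u|\le t)/(2t)$ have bounded expected squared $L^2$ norm. Fatou's lemma and weak compactness conclude. ∎

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]^d$ and supported in $[-\frac34,\frac34]^d$. For $C\in\mathcal D_j$ with center $x_C$, put $\chi_C(x)=\chi(2^j(x-x_C))$.

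**Lemma 2.** *Let $\psi_1,\psi_2$ be smooth and compactly supported. There is $\theta>0$ with the following property. For every $j$ and every family $\mathcal C\subset\mathcal D_j$ whose functions $\chi_C$ have disjoint supports, $f$ can be realized as*
$$f=g_0+\theta Z_1\psi_1+\theta Z_2\psi_2+\theta2^{-j\nu}\sum_{C\in\mathcal C}\xi_C\chi_C.\tag{7}$$
*Here $g_0$ is a continuous Gaussian process, and $Z_1,Z_2,(\xi_C)$ are independent standard Gaussian variables, independent of $g_0$.*

*Proof.* By (A1), the reproducing kernel Hilbert space $\mathcal H$ of $f$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. For integer $s\ge0$, disjointness gives
$$\Big\|\sum_Cy_C\chi_C\Big\|_{H^s}^2\lesssim_s2^{j(2s-d)}\sum_Cy_C^2.$$
By interpolation, $\|\sum y_C\chi_C\|_{\mathcal H}^2\lesssim2^{2j\nu}\sum y_C^2$.

For small $\theta$, the linear map from the coefficients in (7) to $\mathcal H$ thus has norm at most $1$, and so does its adjoint. This says that the covariance of $f$, minus that of the finite sum in (7), is positive semidefinite. Take this difference as the covariance of $g_0$. The increments of $g_0$ have smaller variance than those of $f$, so $g_0$ has a continuous version. ∎

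### Typical levels

**Lemma 3.** *Let $B\subset\mathcal A$ be a closed cube. Almost surely, $0<F_B'(u)<\infty$ for almost every $u\in f(B)$.*

*Proof.* By (A2), the images under $f$ of $\pi|_B$ and of Lebesgue measure on $B$ have the same null sets. We may therefore work with Lebesgue measure. Fix $u$, and put
$$D_t=\frac{|\{x\in B:|f(x)-u|\le t\}|}{2t},\qquad\Omega_+=\Big\{\limsup_{i\to\infty}D_{1/i}>0\Big\}.$$
By Fubini's and Lebesgue's theorems, it suffices to show that $\Omega_+$ holds almost surely on the event $\{\min_Bf<u<\max_Bf\}$.

We use an elementary fact. Let $G$ be $\Lambda$-Lipschitz on $B$, with $G\le u-t$ on one ball in $B$ and $G\ge u+t$ on another of the same radius. Integrating along parallel segments joining the two balls gives
$$|\{x\in B:|G(x)-u|\le t\}|\ge ct/\Lambda,\tag{8}$$
where $c$ depends only on the balls. For $\nu>1$, taking $G=f$ finishes the proof. Assume from now on that $\nu\le1$, so that $\nu<d$.

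*Step 1.* Let $V_j(M)=\{x\in B:|S_j(x)-u|\le M2^{-j\nu}\}$. We claim that, almost surely on the event above, there is an integer $M$ such that $|V_j(M)|\ge2^{-jd}$ for infinitely many $j$.

Let $\zeta_i(x)$ be the supremum of $2^{i\nu}(|f_i|+2^{-i}|\nabla f_i|)$ over the cube concentric with $C_i(x)$ and three times as wide. For fixed $x$ these variables are independent, and $\mathbb Ee^{\zeta_i(x)}\lesssim1$ by (G). The sum $\sum_{i\le j}\zeta_i(x)$ depends on $x$ only through $C_j(x)$. Chernoff's bound, a union bound over $\mathcal D_j$ and the Borel–Cantelli lemma give an almost surely finite $M_0$ such that
$$\sum_{i\le j}\zeta_i(x)\le M_0(j+1)\qquad\text{for all }x\in\mathcal A,\ j\ge0.\tag{9}$$

If $\nu=1$, then $d\ge2$ and $S_j$ is $M_0(j+1)$-Lipschitz. By (8), $|V_j(1)|\ge c2^{-j}/(M_0(j+1))\ge2^{-jd}$ for large $j$.

If $\nu<1$, choose $x\in B$ with $f(x)=u$, and put $\nu'=\min(\nu,1-\nu)$. For $|y-x|_\infty\le2^{-j}$,
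$$|S_j(y)-u|\le|S_j(y)-S_j(x)|+|T_j(x)|\le\sqrt d\,2^{-j\nu}\Lambda_j,\qquad\Lambda_j=\sum_{i\ge0}2^{-\nu'|i-j|}\zeta_i(x).$$
By (9), $\sum_{j\le J}\Lambda_j\lesssim M_0(J+1)$, so $\liminf_j\Lambda_j<\infty$. For large $j$, the point $x$ lies in a subcube of $B$ of side $2^{-j}$. The claim follows.

*Step 2.* Let $\mathcal F_j=\sigma(f_0,\dots,f_j)$ and $h=2^{-j}$. On the event $\{|V_j(M)|\ge h^d\}$, choose an $\mathcal F_j$-measurable set $V\subset V_j(M)$ with $|V|=h^d$. For $t\le h^\nu$, put $Y_t=|\{x\in V:|f(x)-u|\le t\}|/(2t)$. Since $\operatorname{sd}T_j(x)\asymp h^\nu$,
$$\mathbb E[Y_t\mid\mathcal F_j]\gtrsim_Mh^{d-\nu}.$$

The variables $T_j(x)+T_j(y)$ and $T_j(x)-T_j(y)$ are independent. Their variances are $\gtrsim h^{2\nu}\Phi_\pm((x-y)/h)$, where
$$\Phi_\pm(z)=\int_{|\lambda|>1}(1\pm\cos\lambda\cdot z)\,|\lambda|^{-d-2\nu}d\lambda.$$
Both functions are continuous, with a positive limit at infinity. The function $\Phi_+$ is positive everywhere, and $\Phi_-$ is positive off the origin. By scaling, $\Phi_-(z)\gtrsim|z|^{2\nu}$ for $|z|\le1$. Hence the density of $(T_j(x),T_j(y))$ is $\lesssim h^{-\nu}\min(h,|x-y|)^{-\nu}$. Since $\nu<d$ and $|V|=h^d$,
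$$\mathbb E[Y_t^2\mid\mathcal F_j]\lesssim h^{2d-2\nu}.$$

By the Paley–Zygmund inequality, $\mathbb P(D_t\ge c_Mh^{d-\nu}\mid\mathcal F_j)\ge c_M$ for all $t\le h^\nu$, with $c_M>0$ independent of $j$. The reverse Fatou lemma gives $\mathbb P(\Omega_+\mid\mathcal F_j)\ge c_M$. By Step 1 this happens for infinitely many $j$. Since $\mathbb P(\Omega_+\mid\mathcal F_j)\to\mathbf 1_{\Omega_+}$ almost surely by Lévy's zero–one law, $\Omega_+$ holds. ∎

### The quantile is locally a typical level

**Lemma 4.** *Almost surely, there are two disjoint rational cubes on each of which $f-q_\alpha$ takes both signs.*

*Proof.* By Lemma 1 and (A2), the set $\{f=q_\alpha\}$ has empty interior. So the closures of the nonempty sets $\{f<q_\alpha\}$ and $\{f>q_\alpha\}$ cover $\mathcal A$. It suffices to show that these closures share two points.

Suppose that they share no point other than some $x$. Then $\mathcal A\setminus\{x\}$ is disconnected, so $d=1$ and $\nu<1$. Moreover $f(x)=q_\alpha$, and $f-q_\alpha$ is nonnegative on one side of $x$ and nonpositive on the other. Thus $\pi([0,x])\in\{\alpha,1-\alpha\}$, and $x$ is one of at most two deterministic interior points.

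For such a point, the variables $\Delta_j=2^{j\nu}(f(x+2^{-j})-f(x))$ have variances bounded above and below. Their spectral representers are bounded in $L^2$ of the spectral measure and tend to $0$ pointwise, hence weakly. So $\operatorname{Cov}(\Delta_i,\Delta_j)\to0$ as $j\to\infty$, for each $i$. We can therefore select arbitrarily many of them, with arbitrarily large indices, whose correlation matrix is arbitrarily close to the identity. The probability that $f-f(x)$ keeps a constant sign to the right of $x$ is thus zero. ∎

For a dyadic cube $B$, let $B_1$ and $B_2$ be the concentric closed cubes three and five times as wide. Choose smooth, compactly supported functions $\psi_1,\psi_2$ with values in $[0,1]$ such that
$$\psi_1=0\text{ on }B,\quad\psi_1=1\text{ on }\mathcal A\setminus B_1,\qquad\psi_2=0\text{ on }B_1,\quad\psi_2=1\text{ on }\mathcal A\setminus B_2.$$
We say that $u$ is *crossed away from $B$* if $f-u$ takes both signs on a rational cube contained in $\mathcal A\setminus B_2$.

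**Lemma 5.** *Suppose that $f=g+\theta Z_1\psi_1+\theta Z_2\psi_2$, where $(Z_1,Z_2)$ is standard Gaussian and independent of a $\sigma$-field $\mathcal G$. Suppose that $g$ and $a\in(0,1)$ are $\mathcal G$-measurable. For each $\eta>0$ there is $\rho>0$, depending only on $\eta$, $B$, $\theta$ and the model, such that every $\mathcal G$-measurable random Borel set $E\subset\mathbb R$ satisfies*
$$\mathbb P\big(|E|\le\rho,\ q_a\in E,\ q_a\text{ is crossed away from }B\big)\le\eta.$$

*Proof.* We may assume that $|E|\le\rho$ always. Write $F_i=F_{\mathcal A\setminus B_i}$ for $i=1,2$. Call $u$ *$K$-regular* if both functions are differentiable at $u$, with $F_1'(u)\le K$ and $F_2'(u)\ge1/K$. Let $\mathcal I_K(f)$ be the set of levels that are crossed away from $B$ and are not $K$-regular. By Lemma 3, applied to all rational cubes, and by dominated convergence, $\mathbb E|\mathcal I_K(f)|\to0$ as $K\to\infty$.

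For continuous nondecreasing functions $Q$ and $H$, we have
$$\int_{Q^{-1}(E)}(H\circ Q)'(z)\,dz\le\int_EdH.\tag{10}$$
Indeed, the image of the measure $d(H\circ Q)$ under $Q$ is $dH$ restricted to the range of $Q$.

*Irregular levels.* Condition on $\mathcal G$ and $Z_2$. Put $f^z=g+\theta Z_2\psi_2+z\psi_1$, and let $Q(z)$ be the $a$-quantile of $f^z(X)$. Since $0\le\psi_1\le1$, both $Q(z)$ and $z-Q(z)$ are nondecreasing and Lipschitz. Since $\psi_1=1$ off $B_1$, we have $\mathcal I_K(f^z)=\mathcal I_K(f^0)+z$. Write $1=Q'+(1-Q')$ and apply (10), with $H$ the identity, to each of the two functions. This gives
$$\big|\{z:Q(z)\in E,\ Q(z)-z\in\mathcal I_K(f^0)\}\big|\le\rho+|\mathcal I_K(f^0)|.$$
The density of $\theta Z_1$ is at most $1/\theta$, so
$$\mathbb P\big(q_a\in E\cap\mathcal I_K(f)\big)\le\theta^{-1}\big(\rho+\mathbb E|\mathcal I_K(f)|\big).\tag{11}$$

*Regular levels.* Now condition on $\mathcal G$ and $Z_1$. Put $f^z=g+\theta Z_1\psi_1+z\psi_2$, and define $Q$ from this new family. The function $H(u)=\pi(B_1\cap\{f^z\le u\})$ does not depend on $z$, and it is almost surely continuous. For almost every $z$, the law of $f^z(X)$ has no atom, and $Q$ and $H\circ Q$ are differentiable at $z$.

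Take such a $z$ for which $u=Q(z)$ is $K$-regular for $f^z$. For $t>0$, put $\Delta=Q(z+t)-u\in[0,t]$. We have
$$\pi(f^{z+t}\le u+\Delta)\ge a=\pi(f^z\le u).$$
Split $\mathcal A$ along $B_1$, $B_2\setminus B_1$ and the complement of $B_2$. Use $f^{z+t}\ge f^z$ on the second part and $f^{z+t}=f^z+t$ on the third. With $F_1,F_2$ computed from $f^z$, this gives
$$0\le[H(u+\Delta)-H(u)]+[F_1(u+\Delta)-F_1(u)]+[F_2(u+\Delta-t)-F_2(u)].$$
The last two brackets add up to at most $K\Delta-(t-\Delta)/K+o(t)$. Dividing by $t$ and letting $t\to0$ yields
$$1\le K(H\circ Q)'(z)+(K^2+1)Q'(z).$$
Integrate over those $z$ for which, in addition, $Q(z)\in E$. By (10) and the bound $\int_EdH\le\|\varphi\|_2\sqrt\rho$,
$$\mathbb P\big(q_a\in E,\ q_a\text{ is }K\text{-regular}\big)\le\theta^{-1}\big(K\sqrt\rho\,\mathbb E\|\varphi\|_2+(K^2+1)\rho\big).\tag{12}$$
Add (11) and (12), choose $K$ large, and then choose $\rho$ small. ∎

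From now on, $q=\tilde q_{\alpha,m}$ and $a_n=F(q)$. The function $F$ is continuous and strictly increasing on $f(\mathcal A)$, so $q=q_{a_n}$. If $m=\infty$, then $a_n=\alpha$. If $m$ is finite, then given the Gaussian variables, $a_n$ is the $k_m$-th order statistic of $m$ independent uniform variables. Hence $a_n$ is independent of the Gaussian variables, and $a_n-\alpha=O_{\mathbb P}(m^{-1/2})$.

Call a random function $G(u)$ *$j_0$-local* if $G=\sum_{B\in\mathcal D_{j_0}}G_B$, where each $G_B\ge0$ is determined by $f|_B$.

**Lemma 6.** *For each $\eta>0$ there are $j_0$, $K$ and $c>0$ such that, for large $n$, each of the following events has probability at least $1-\eta$.*

*(a) The level $q$ is crossed away from every $B\in\mathcal D_{j_0}$.*

*(b) $G(q)\le K\,\mathbb E\int G(u)\,du$. Here $G$ is any given $j_0$-local function, and it may depend on $n$.*

*(c) For all $0<t\le c$, both $F(q+t)-F(q)$ and $F(q)-F(q-t)$ lie in $[ct,t/c]$.*

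*Proof.* Since $q\to q_\alpha$ in probability, the two cubes of Lemma 4 also serve for $q$, with probability tending to one. If their distance in the supremum norm exceeds $5\cdot2^{-j_0}$, each $B_2$ misses one of them. So (a) holds with probability at least $1-\eta/3$, for large $j_0$ and then large $n$.

Apply Lemmas 2 and 5 to each $B\in\mathcal D_{j_0}$, noting that $f=g$ on $B$. We obtain $\rho>0$ such that any sets $E_B$ determined by $f|_B$ satisfy
$$\mathbb P\big(\exists B:\ q\in E_B,\ |E_B|\le\rho\big)\le2\eta/3.$$
It remains to choose these sets so that $\max_B|E_B|\le\rho$ with probability at least $1-\eta/3$.

For (b), take $E_B=\{u:G_B(u)>2^{-dj_0}K\,\mathbb E\int G\}$. Then $\sum_B\mathbb E|E_B|\le2^{dj_0}/K$, and Markov's inequality applies for large $K$.

For (c), let $E_B$ consist of the levels $u$ for which, for some $t\le c$, one of the following holds:

- one of the increments $F_B(u+t)-F_B(u)$ and $F_B(u)-F_B(u-t)$ exceeds $2^{-dj_0}t/c$;
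- $u\in f(B)$ and one of these increments is less than $ct$.

These sets are bounded, and by Lemma 3 they decrease to a null set as $c\downarrow0$. Finally, $q\in f(B)$ for at least one $B$. ∎

For finite $m$, we also need the conditional law of the grid given the Gaussian variables and $a_n$. The grid consists of one point $x^*$ with $f(x^*)=q$, of $k_m-1$ independent draws from $\pi(\cdot\mid f<q)$, and of $m-k_m$ independent draws from $\pi(\cdot\mid f>q)$. Put $\pi_m^\circ=\pi_m-\delta_{x^*}/m$.

Outside an event of probability $o(1)$, determined by $a_n$, the conditional mean of $\pi_m^\circ$ lies between $\pi/2$ and $2\pi$. For a set $S$ determined by the conditioning, the conditional variance of $\pi_m^\circ(S)$ is then at most $2\pi(S)/m$. Chebyshev's inequality gives
$$\mathbb P\big(\pi_m^\circ(S)<\pi(S)/4\ \big|\ \text{Gaussian variables},\,a_n\big)\le\frac{32}{m\pi(S)}.\tag{13}$$

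**Lemma 7.** *For each $\eta>0$ there is $K$ with the following property. For any deterministic positive sequence $t=t_n\to0$ and for large $n$, with probability at least $1-\eta$,*
$$\pi_m(|f-q|\le t)\le K(t+1/m),$$
$$\min\big\{\pi_m(f\le q+t)-\alpha_m,\ \alpha_m-\pi_m(f\le q-t)\big\}\ge(t+1/m)/K.$$

*Proof.* For $m=\infty$, this is Lemma 6(c). For finite $m$, the first bound follows from Lemma 6(c) and the conditional Markov inequality for $\pi_m^\circ$.

By the definition of $\alpha_m$, the two terms in the minimum are at least
$$\frac1{2m}+\pi_m^\circ(q<f\le q+t)\qquad\text{and}\qquad\frac1{2m}+\pi_m^\circ(q-t<f<q).$$
If $mt$ exceeds a large constant, use (13) and Lemma 6(c). Otherwise the term $1/(2m)$ suffices. ∎

### Proof of Theorem 1

Put $\epsilon_l=2^{-J_l\nu}$. We prove, for each $l\le L$, that
$$|v_l-q|=O_{\mathbb P}(\epsilon_l)\quad\Longrightarrow\quad|v_{l+1}-q|=O_{\mathbb P}(\epsilon_l/\sqrt n).\tag{14}$$
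The premise holds for $l=0$, because $|q|\le\sup_{\mathcal A}|f|$. Since $\epsilon_l/\sqrt n\le2^\nu\epsilon_{l+1}$ and $\epsilon_L/\sqrt n\asymp r_n$, the theorem follows from (14) by induction.

Fix $l$ and write $v=v_l$. We work on the event $|v-q|\le M\epsilon_l$, whose probability is as close to one as we wish for large $M$.

*Step 1: the depth reached.* For $l=0$ the depth is $0$. For $l\ge1$ we have $J_l\to\infty$. Consider the tree of depth $J=J_l-s$, with $s$ fixed. By (3), a split cube $C\in\mathcal D_j$ satisfies
$$\operatorname{dist}(q,f(C))\le(M+1)\tau_j+e_C.$$
Let $G(u)$ count the cubes of generations $j_0\le j<J$ that satisfy this inequality with $u$ in place of $q$. This function is $j_0$-local. By (5),
$$\mathbb E\int G\lesssim_M\sum_{j<J}2^{jd}\big(\omega(2^{-j})+\tau_j\big)\lesssim\sum_{j<J}(J-j+1)N_j\lesssim N_J\le2^{-s\kappa}n.$$
There are at most $2^{dj_0}$ cubes of earlier generations, and each split costs at most $2^d(p+1)^d$ evaluations. The constant in Lemma 6(b) does not depend on $s$. So, for large $s$, this tree fits in the budget $n'$ with probability as close to one as we wish.

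We may thus assume that the depth kept lies in $\{J_l-s,\dots,J_l\}$. By a union bound, it suffices to treat each of these deterministic depths $J$. For them, $\epsilon_l\le\epsilon\le2^{s\nu}\epsilon_l$.

*Step 2: an envelope.* Define
$$R(x)=1+\epsilon^{-1}\Big(e_{C_J(x)}+\sum_{j<J}e_{C_j(x)}\mathbf 1\{e_{C_j(x)}>\tau_j/2\}\Big),\qquad\Gamma=\frac{R^4}{(1+|f-q|/\epsilon)^2}.$$
We claim that
$$\int\Gamma\,d\pi_m=O_{\mathbb P}(\epsilon+1/m).\tag{15}$$
This is clear if $J=0$, so assume that $J\to\infty$.

By (5), the $j$-th term of the sum has $L^4$ norm $\lesssim2^{-j\nu}e^{-c(J-j)^2}$. Hence $\mathbb ER(x)^4\lesssim1$, uniformly in $x$ and $J$. For fixed $j_0$, the terms with $j<j_0$ vanish for all $x$ with probability tending to one, because $\tau_j\to\infty$.

Once these terms are removed, the function $u\mapsto\int R^4(1+|f-u|/t)^{-2}d\pi$ is $j_0$-local. Its integral in $u$ has expectation $\lesssim t$. Apply Lemma 6(b), both for the given $m$ and for $m=\infty$. For any deterministic $t=t_n>0$, we obtain
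$$\int\frac{R^4\,d\pi}{(1+|f-u|/t)^2}=O_{\mathbb P}(t)\qquad\text{at }u=q\text{ and at }u=q_\alpha.\tag{16}$$
Taking $t=\epsilon$ proves (15) for $m=\infty$. For finite $m$, it gives $\int\Gamma\,d\pi_m^\circ=O_{\mathbb P}(\epsilon)$ by the conditional Markov inequality.

It remains to show that $R(x^*)=O_{\mathbb P}(1)$. Given $f$, the point $x^*$ has density
$$m\binom{m-1}{k_m-1}F(f(x))^{k_m-1}\big(1-F(f(x))\big)^{m-k_m}\lesssim\sqrt m$$
with respect to $\pi$. So (16), with $t=m^{-1/2}$ and $u=q_\alpha$, gives
$$R(x^*)^4\,(1+\sqrt m\,|q-q_\alpha|)^{-2}=O_{\mathbb P}(1).$$
Finally $\sqrt m\,|q-q_\alpha|=O_{\mathbb P}(1)$, by Lemma 6(c) applied to $q_\alpha$ and the bound on $a_n-\alpha$. This proves (15).

*Step 3: the variance.* On a leaf $C$ of generation $J$, we have $e_C\le\epsilon R$. On a leaf of generation $j<J$, either $e_C\le\epsilon R$ or $e_C\le\tau_j/2\le|\hat f-v|/2$. Hence, everywhere,
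$$|f-\hat f|\le\tfrac12|\hat f-v|+\epsilon R.\tag{17}$$
It follows that $1+|f-q|/\epsilon\lesssim_MR\,(1+|\hat f-v|/\epsilon)$, and so $w\lesssim_M\Gamma$.

Let $|u-q|\le\epsilon$, and let $\mathcal E_u$ be the set where $\mathbf 1\{f\le u\}\ne\mathbf 1\{\hat f\le v\}$. On this set,
$$|f-u|+|\hat f-v|\le|f-\hat f|+|u-v|.$$
By (17), both $|f-q|$ and $|\hat f-v|$ are then $\lesssim_M\epsilon R$. Therefore $\mathbf 1_{\mathcal E_u}/w\lesssim_M\Gamma$.

Condition on $f$, on the grid and on the earlier rounds. Then $\hat F(u)$ has mean $\pi_m(f\le u)$, and its variance is at most
$$\frac W{n'}\int_{\mathcal E_u}\frac{d\pi_m}w\lesssim_M\frac1n\Big(\int\Gamma\,d\pi_m\Big)^2.\tag{18}$$

*Step 4: inversion.* Take $t=T\epsilon_l/\sqrt n$ with $T$ fixed, so that $t\le\epsilon$ for large $n$. If $\hat F(q-t)\le\alpha_m<\hat F(q+t)$, then $|v_{l+1}-q|\le t$.

Combine Lemma 7, (15), (18) and Chebyshev's inequality. Outside an event of arbitrarily small probability, the conditional probability that this fails is at most a constant, independent of $T$, times
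$$\frac{(\epsilon_l+1/m)^2}{n\,(t+1/m)^2}\le\Big(\frac1T+\frac1{\sqrt n}\Big)^2.$$
Taking $T$ large proves (14). ∎

### Proof of Theorem 2

*Step 1: many cubes carry mass near the quantile.* Fix $\eta>0$. For a deterministic $J=J(n)\to\infty$, to be chosen below, put $\epsilon=2^{-J\nu}$ and $N=N_J$. For $C\in\mathcal D_J$, define
$$b_C(u)=\pi(C\cap\{|f-u|\le\epsilon\}).$$
By (5) and (6),
$$\mathbb E\int\#\{C:b_C(u)>0\}\,du\le\sum_C\mathbb E(\operatorname{osc}_Cf+2\epsilon)\lesssim N,$$
$$\mathbb E\int\sum_Cb_C(u)^2\,du\le2\epsilon\sum_C\mathbb E\,\pi^{\otimes2}\{(x,y)\in C^2:|f(x)-f(y)|\le2\epsilon\}\lesssim\frac{\epsilon^2}N.$$
Lemma 6 provides $j_0$ and $K$, independent of the choice of $J$, such that the following event $\Omega$ has probability at least $1-\eta$ for large $n$. The level $q$ is crossed away from every $B\in\mathcal D_{j_0}$, and
$$\sum_Cb_C(q)\ge\frac\epsilon K,\qquad\#\{C:b_C(q)>0\}\le KN,\qquad\sum_Cb_C(q)^2\le\frac{K\epsilon^2}N.$$

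Call $C$ *heavy* if $b_C(q)\ge b:=\epsilon/(2K^2N)$. On $\Omega$, the other cubes contribute at most $\epsilon/(2K)$ to the first sum. By the Cauchy–Schwarz inequality, there are at least $N/(4K^3)$ heavy cubes.

Divide $\mathcal D_J$ into $2^{d(j_0+1)}$ groups, according to the ancestor in $\mathcal D_{j_0}$ and the parities of the $d$ coordinate indices. Within a group, the functions $\chi_C$ have disjoint supports. Choose $J$ to be the least integer with
$$N_J\ge16K^3\,2^{d(j_0+1)}\,n.$$
On $\Omega$, some group then contains at least $4n$ heavy cubes. With constants depending on $\eta$,
$$N\asymp n,\qquad\epsilon\asymp h_n^\nu,\qquad b\sqrt n\asymp r_n,\qquad\frac1{mb}\to0.\tag{19}$$

Fix a group $\mathcal C$, with ancestor $B$. Let $\Omega_{\mathcal C}$ be the part of $\Omega$ on which $\mathcal C$ contains at least $4n$ heavy cubes. The number of groups does not depend on $n$, so it suffices to prove that
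$$\lim_{\gamma\to0}\limsup_n\sup_{\check q_n}\mathbb P\big(\Omega_{\mathcal C},\ |\check q_n-q|\le\gamma r_n\big)=0.\tag{20}$$

*Step 2: hidden coefficients.* Fix $\eta'>0$. Realize $f$ as in (7), with $j=J$, the family $\mathcal C$, and the functions $\psi_1,\psi_2$ attached to $B$. Let
$$G(u)=\#\{C\in\mathcal C:b_C(u)>0,\ |\xi_C|>M\}.$$
Since $\psi_1=\psi_2=0$ on $B$, this function is measurable with respect to $\mathcal G=\sigma(g_0,(\xi_C),a_n)$. By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\int G\lesssim N\,\mathbb P(|Z_1|>M)^{1/2}.$$
Apply Lemma 5 to $E=\{u:G(u)>n\}$, using Markov's inequality to bound $|E|$. For a large $M$ that does not depend on $n$, we get $\mathbb P(\Omega_{\mathcal C},\ G(q)>n)\le\eta'$.

For finite $m$, use (13) and (19). There are at most $KN$ heavy cubes on $\Omega$, so outside an event of probability $o(1)$, all but at most $n$ of them satisfy
$$\pi_m(C\cap\{|f-q|\le\epsilon\})\ge b/4.\tag{21}$$
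For $m=\infty$, all heavy cubes satisfy (21). Thus, on $\Omega_{\mathcal C}$ and outside an event of probability $\eta'+o(1)$, at least $2n$ cubes of $\mathcal C$ satisfy both (21) and $|\xi_C|\le M$.

*Step 3: what a strategy can know.* Put $\bar g=f-\theta\epsilon\sum_{C\in\mathcal C}\xi_C\chi_C$. Reveal $\bar g$, the grid and the seed. Whenever the strategy evaluates $f$ in the support of some $\chi_C$, also reveal $\xi_C$. Let $\mathcal R$ be the $\sigma$-field generated by all this information at the end of the run.

Then $\check q_n$ is $\mathcal R$-measurable, and at most $n$ coefficients have been revealed. Each coefficient to be revealed is selected using only information already revealed. By induction on the evaluations, the remaining coefficients are still independent standard Gaussian variables given $\mathcal R$.

Call $C\in\mathcal C$ *responsive* if $\xi_C$ has not been revealed and
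$$\pi_m\big(C\cap\{|\bar g-\check q_n|\le(2+\theta M)\epsilon\}\big)\ge b/4.$$
The event $\Omega'$ that at least $n$ cubes are responsive belongs to $\mathcal R$. For large $n$ we have $\gamma r_n\le\epsilon$. By Step 2, the event in (20) is therefore contained in $\Omega'$, up to probability $\eta'+o(1)$, uniformly over strategies.

*Step 4: anti-concentration.* Given $\mathcal R$, the variable $\pi_m(f\le\check q_n)$ equals a constant plus the sum, over the unrevealed $C$, of the independent variables
$$Y_C=\pi_m\big(\operatorname{supp}\chi_C\cap\{\bar g+\theta\epsilon\xi_C\chi_C\le\check q_n\}\big).$$
Each $Y_C$ is a nonincreasing function of $\xi_C$. Put $M'=M+2/\theta$ and $\rho'=\mathbb P(Z_1>M')$. If $C$ is responsive, the values of $Y_C$ for $\xi_C<-M'$ exceed its values for $\xi_C>M'$ by at least $b/4$. So $Y_C$ gives probability at most $1-\rho'$ to every closed interval of length $b/8$. By (KR), on $\Omega'$,
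$$\mathbb P\big(|\pi_m(f\le\check q_n)-\alpha_m|\le t\ \big|\ \mathcal R\big)\lesssim\frac{t+b}{b\sqrt{n\rho'}}\qquad(t>0).\tag{22}$$

On the other hand, $\pi_m(f<q)\le\alpha_m\le\pi_m(f\le q)$. So $|\check q_n-q|\le\gamma r_n$ implies
$$|\pi_m(f\le\check q_n)-\alpha_m|\le\pi_m(|f-q|\le\gamma r_n).$$
By Lemma 7, the right side is at most $K'(\gamma r_n+1/m)$ outside an event of probability $\eta'$, where $K'$ does not depend on $\gamma$.

Take $t=K'(\gamma r_n+1/m)$ in (22) and use (19). The upper limit in (20) is at most $2\eta'+K''\gamma$, where $K''$ does not depend on $\gamma$. Letting $\gamma\to0$ and then $\eta'\to0$ proves (20). Since $\eta$ was arbitrary, the theorem follows. ∎

### Proof of Proposition 1

The interval has posterior probability at least $1-\delta$, which gives the coverage. It is contained in $[\hat q_n-Tr_n,\hat q_n+Tr_n]$ as soon as the posterior probability of $\{|\hat q_n-q|>Tr_n\}$ is less than $\delta/2$. By Markov's inequality,
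$$\mathbb P(q_n^+-q_n^->2Tr_n)\le\frac2\delta\,\mathbb P(|\hat q_n-q|>Tr_n),$$
and Theorem 1 applies.

If some intervals had coverage $1-\delta$ and length $o_{\mathbb P}(r_n)$, their midpoints would contradict Theorem 2. ∎

### Proof of Proposition 2

Let $C\in\mathcal D_j$ and $h=2^{-j}$. Apply Lemma 2, whose proof does not use (A3), with $\psi_1=\psi_2=0$ and $\mathcal C=\{C\}$. If the support of $\chi_C$ contains no design point, the observations are independent of $\xi_C$. Hence $\sigma_n\ge\theta h^\nu$ on $C$.

The design meets at most $2^dn$ of these supports. By the Cauchy–Schwarz inequality, the corresponding cubes have total $\pi_m$-mass at most
$$\Big(2^dn\sum_{C\in\mathcal D_j}\pi_m(C)^2\Big)^{1/2},\qquad\text{where}\quad\mathbb E\sum_{C\in\mathcal D_j}\pi_m(C)^2\lesssim\frac1m+h^d.$$
Choose $h^d\asymp c'/n$ with $c'$ small. For large $n$, with probability at least $1-\eta$, this mass is less than $1-\alpha$ for every design. The set $U$ then contains a point outside these cubes, and at that point $\sigma_n\ge\theta h^\nu\ge c\,n^{-\nu/d}$. ∎
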